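# Convergence of Newton's method under centre and radius Lipschitz conditions at the starting point

Claude

*Autonomous unpublished manuscript*

The centre and radius Lipschitz conditions with the $L$ average are imposed at the starting point of Newton's method rather than at the solution. Under the centre condition we find the exact bound on the length $\beta$ of the first Newton step that ensures convergence in all Banach spaces, together with sharp error estimates. For constant $L$ it is $L\beta\le 0.2674\ldots$, whereas on the real line the exact bound is $5/18$. Under the radius condition with constant $L$, the exact bound on $L\beta$ is shown to lie between $0.272$ and $5/18$, although on the real line it is $1/2$.

## 1. Introduction

Let $f$ map an open ball $B(x_0,\rho)$ of a real or complex Banach space $X$ into a Banach space $Y$. We study Newton's method

$$x_{n+1}=x_n-f'(x_n)^{-1}f(x_n),\qquad n=0,1,\ldots, \tag{1.1}$$

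under the assumption

$$\|f'(x_0)^{-1}f(x_0)\|\le\beta. \tag{1.2}$$

If $f'(x_0)^{-1}f'$ is Lipschitz with constant $L$ in a sufficiently large ball, Kantorovich's theorem gives convergence for $L\beta\le1/2$, and this constant is the best possible (Kantorovich & Akilov, 1982). Wang (1999) extended the theorem to the case where $L$ is a function.

Wang (2000) considered two weaker conditions on a ball. The *radius* Lipschitz condition compares the derivative only at points of the same radius, and the *centre* Lipschitz condition compares it only with its value at the centre. He applied them to balls centred at a solution $x^*$. There the radius condition is as good as the full one: it gives the optimal convergence radius $2/(3L)$ of Traub & Woźniakowski (1979). The centre condition gives $2/(5L)$ (Wang & Li, 2003).

Both conditions make sense at the starting point, where they can be checked without knowing $x^*$. What do they give there? In particular, can the radius condition replace the Lipschitz condition in Kantorovich's theorem too?

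For the centre condition, Gutiérrez & Hernández (2000) proved convergence when $L\beta\le0.187\ldots$. This is the largest constant we know of; for related criteria see Argyros (2008) and Ezquerro & Hernández-Verón (2020). We know of no optimality result, and of no earlier study of the radius condition at the starting point.

We determine the exact criterion under the centre condition for every positive integrable $L$. We also show that the radius condition does only slightly better. For constant $L$, the best bounds on $L\beta$ are as follows.

| Condition at $x_0$ | Real line | All Banach spaces |
|---|---|---|
| Lipschitz (Kantorovich) | $1/2$ | $1/2$ |
| Radius | $1/2$ | between $0.272$ and $5/18=0.2777\ldots$ |
| Centre | $5/18$ | $0.2674\ldots$ |

On the line the radius condition with constant $L$ is just the Lipschitz condition, which explains the entry $1/2$. The exact value for the radius condition in general spaces is left open.

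Our method is to measure the Newton iterates against those of the simplified Newton method. The resulting estimates are sharp, and the extremal equations lie in the plane. Unlike those of Kantorovich and Wang, they cannot be taken scalar.

## 2. Lipschitz conditions and majorizing sequences

Throughout, $L$ is a positive integrable function on $[0,R]$ with $\int_0^RL(u)\,du=1$. Put

$$A(t)=\int_0^tL(u)\,du,\qquad H(t)=\int_0^tA(u)\,du,\qquad M(t,s)=\int_0^1A((1-\tau)t+\tau s)\,d\tau,$$

so that $(s-t)M(t,s)=H(s)-H(t)$. We always assume that $f$ has a continuous Fréchet derivative in $B(x_0,\rho)$ with $\rho\le R$, that $f'(x_0)^{-1}$ exists, and that (1.2) holds.

The centre Lipschitz condition with the $L$ average is

$$\|f'(x_0)^{-1}f'(x)-I\|\le A(\|x-x_0\|),\qquad x\in B(x_0,\rho). \tag{2.1}$$

The radius Lipschitz condition with the $L$ average is

$$\|f'(x_0)^{-1}(f'(x)-f'(x_0+\tau(x-x_0)))\|\le A(\|x-x_0\|)-A(\tau\|x-x_0\|) \tag{2.2}$$

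for $x\in B(x_0,\rho)$ and $0\le\tau\le1$. It implies (2.1).

In the lemmas and proofs we take $x_0=0$ and write $T(x)=x-f'(0)^{-1}f(x)$. Then $\|T(0)\|\le\beta$, and (2.1) says that $\|T'(x)\|\le A(\|x\|)<1$. The Newton successor $x'$ of $x$ is the unique solution of

$$x'=T(x)+T'(x)(x'-x). \tag{2.3}$$

Define $r$ and $b$ by

$$A(r)=\tfrac13,\qquad b=r-H(r). \tag{2.4}$$

For $0<\beta\le b$, define $t^*\in(0,r]$ and $s^*\in[t^*,R)$ by

$$t^*=\beta+H(t^*),\qquad M(t^*,s^*)+2A(s^*)=1, \tag{2.5}$$

and put $a^*=s^*-t^*$. These numbers exist and are unique by monotonicity, and they depend continuously on $\beta$. The number $a^*$ strictly decreases with $\beta$ and vanishes at $\beta=b$. By (2.5),

$$s^*-\beta-H(s^*)=a^*-\bigl(H(s^*)-H(t^*)\bigr)=2A(s^*)a^*. \tag{2.6}$$

Let $t_0=0$, $t_{n+1}=\beta+H(t_n)$ and $d_n=t_{n+1}-t_n$. Then $t_n$ increases strictly to $t^*$. The first lemma is the classical majorant estimate for the simplified Newton method (see Wang, 1999).

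**LEMMA 2.1** Suppose that (2.1) holds, $\beta\le b$ and $t^*<\rho$. Let $y_0=0$ and $y_{n+1}=T(y_n)$. Then $f$ has exactly one zero $x^*$ in $B(0,\rho)$, and

$$\|y_{n+1}-y_n\|\le d_n,\qquad \|y_n\|\le t_n,\qquad \|x^*-y_n\|\le t^*-t_n.$$

*Proof.* By induction, $\|T(y_{n+1})-T(y_n)\|\le\int_0^{d_n}A(t_n+u)\,du=d_{n+1}$. Hence $y_n$ converges to a fixed point of $T$, with the stated bounds. The fixed point is unique because $\|T'\|<1$ in the ball. □

**LEMMA 2.2** Suppose that (2.1) holds and that $x,y\in B(0,\rho)$ satisfy

$$\|y\|\le t<R,\qquad \|x\|\le s<R,\qquad \|x-y\|\le a,\qquad \|T(y)-y\|\le d.$$

Then

$$\|x'-T(y)\|\le\frac{(M(t,s)+A(s))\,a+A(s)\,d}{1-A(s)}. \tag{2.7}$$

The inequality is strict if $a>0$ and $s>0$.

*Proof.* By (2.3),

$$(I-T'(x))(x'-T(y))=\int_0^1\bigl(T'(y+\tau(x-y))-T'(x)\bigr)(x-y)\,d\tau+T'(x)(T(y)-y). \tag{2.8}$$

The integrand has norm at most $\bigl(A((1-\tau)t+\tau s)+A(s)\bigr)a$, and $\|(I-T'(x))^{-1}\|\le(1-A(s))^{-1}$. This gives (2.7). Strictness follows because the integrand tends to zero as $\tau\to1$. □

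Denote the right-hand side of (2.7) with $s=t+a$ by $\Phi(t,d,a)$. It is nondecreasing in each variable. Put $\varphi(a)=\Phi(t^*,0,a)$. The ratio $\varphi(a)/a$ is strictly increasing. By (2.5) it is less than 1 for $a<a^*$ and greater than 1 for $a>a^*$.

Our majorizing sequence is defined, as long as $s_n<R$, by

$$s_0=0,\qquad s_{n+1}=\frac{\beta+H(s_n)+A(s_n)(s_n-2t_n)}{1-A(s_n)}. \tag{2.9}$$

With $a_n=s_n-t_n$, this is equivalent to

$$a_{n+1}=H(s_n)-H(t_n)+A(s_n)(a_n+d_n+a_{n+1}), \tag{2.10}$$

that is, to $a_{n+1}=\Phi(t_n,d_n,a_n)$. Thus $a_0=a_1=0$ and $a_n>0$ for $n\ge2$. We also put

$$e_n=a_n+t^*-t_n.$$

Call $\beta\in(0,b]$ *admissible* if $s_n<R$ for all $n$.

**LEMMA 2.3** Let $0<\beta\le b$.

(i) If $s_K\ge s^*$ for some $K$, then $\beta$ is not admissible.

(ii) If $e_K<a^*$ for some $K$, then $\beta$ is admissible and $e_n\to0$.

(iii) If $\beta$ is admissible, then $s_n>t^*$ for some $n$.

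(iv) The admissible numbers form an interval $(0,\beta^*]$ with $\beta^*<b$, and $e_n\to0$ for $\beta<\beta^*$.

*Proof.* (i) Replacing $t_n$ by the larger number $t^*$ in (2.9) shows that

$$s_{n+1}-t^*>\varphi(s_n-t^*)\qquad\text{if } t^*\le s_n<R. \tag{2.11}$$

Hence $s_{K+1}-t^*>a^*$, unless already $s_K\ge R$. From then on $s_n-t^*$ grows at least geometrically, until $s_n\ge R$.

(ii) By (2.10),

$$e_{n+1}=[H(s_n)-H(t_n)]+[H(t^*)-H(t_n)]+A(s_n)(a_n+d_n+a_{n+1}).$$

Suppose that $e_n<a^*$. The two brackets are integrals of $A$ over intervals that start at $t_n<t^*$ and have total length $e_n$. Their sum is therefore at most $H(t^*+e_n)-H(t^*)$. Moreover $s_n\le t^*+e_n<R$ and $a_n+d_n+a_{n+1}\le e_n+e_{n+1}$. Thus $e_{n+1}\le\varphi(e_n)$, and (ii) follows.

(iii) Suppose that $v_n=t^*-s_n\ge0$ for all $n$. Put $w_n=t^*-t_n=v_n+a_n$. Then $s_n\to t^*$, and (2.9) gives

$$(1-A(s_n))v_{n+1}+2A(s_n)a_n=\int_{s_n}^{t^*}(A(u)-A(s_n))\,du=o(w_n).$$

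Both terms on the left are nonnegative, so $v_{n+1}=o(w_n)$ and $a_n=o(w_n)$. Hence $w_{n+1}=v_{n+1}+a_{n+1}=o(w_n)$. This contradicts $w_{n+1}\ge A(t_n)w_n>0$.

(iv) By induction, $t_n$, $d_n$ and $a_n$ are nondecreasing in $\beta$, so the admissible numbers form an interval. It contains all small $\beta$, since then $e_0=t^*<a^*$. Let $\beta^*$ be its supremum.

By (i), $s_n<s^*$ for $\beta<\beta^*$. By continuity and induction on $n$, we have $s_n\le s^*<R$ at $\beta^*$, so $\beta^*$ is admissible. At $\beta=b$ we have $s^*=t^*$, so $b$ is not admissible by (i) and (iii). Finally, for $\beta<\beta^*$,

$$\limsup e_n(\beta)\le\limsup a_n(\beta^*)\le a^*(\beta^*)<a^*(\beta),$$

and (ii) applies. □

The number $\beta^*$ depends only on $L$. Parts (i) and (ii) decide in finitely many steps on which side of $\beta^*$ any other $\beta\in(0,b]$ lies.

## 3. Convergence under the centre Lipschitz condition

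**THEOREM 3.1** Suppose that $\beta\le\beta^*$ and that (2.1) holds in $B(x_0,\rho)$, where $\rho>s_n$ for all $n$ (one may take $\rho=s^*$). Then Newton's method (1.1) is well defined and converges to the unique zero $x^*$ of $f$ in this ball. Moreover,

$$\|x_n-x_0\|\le s_n,\qquad \|x_n-x^*\|\le e_n,\qquad n=0,1,\ldots. \tag{3.1}$$

*Proof.* By Lemma 2.3(iii) we have $t^*<\rho$, so Lemma 2.1 applies. If $\|x_n-y_n\|\le a_n$, then $\|x_n\|\le s_n<\rho$, and Lemma 2.2 gives

$$\|x_{n+1}-y_{n+1}\|\le\Phi(t_n,d_n,a_n)=a_{n+1}.$$

By induction the iteration is well defined and (3.1) holds. For $\beta<\beta^*$, convergence follows from Lemma 2.3(iv).

Now let $\beta=\beta^*$. Since $a_2>0$, Lemma 2.2 gives $\|x_3-y_3\|<a_3$. Define $a_3'=\|x_3-y_3\|$ and $a'_{n+1}=\Phi(t_n,d_n,a_n')$. Then $\|x_n-y_n\|\le a'_n\le a_n$ for $n\ge3$. Subtracting the two relations of the form (2.10), we obtain

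$$a_{n+1}-a'_{n+1}\ge\frac{2A(t_n+a_n')}{1-A(t_n+a_n')}\,(a_n-a_n')>0. \tag{3.2}$$

Suppose that $\liminf a_n'\ge a^*$. Since $\limsup a_n\le a^*$, both sequences then tend to $a^*$. The factor in (3.2) tends to $2A(s^*)/(1-A(s^*))$. This exceeds 1, because $M(t^*,s^*)<A(s^*)$ forces $A(s^*)>1/3$ in (2.5). Hence $a_n-a_n'$ cannot tend to zero, a contradiction.

Consequently $\|x_K-x^*\|\le a_K'+t^*-t_K<a^*$ for some $K$. Lemma 2.2 with $y=x^*$ gives $\|x_{n+1}-x^*\|\le\varphi(\|x_n-x^*\|)$ for $n\ge K$, so $x_n\to x^*$. □

The last step also provides a convergence ball around the solution, although the Lipschitz condition is centred elsewhere.

**THEOREM 3.2** Suppose that $\beta<b$ and that (2.1) holds in $B(x_0,s^*)$. Then Newton's method converges to $x^*$ from every point of $B(x^*,a^*)$.

*Proof.* This ball lies in $B(x_0,s^*)$. On it, $\|x'-x^*\|\le\varphi(\|x-x^*\|)$ by Lemma 2.2. □

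As $\beta\to0$, the radius $a^*$ tends to that of Wang & Li (2003). On the real line, Theorem 3.1 can be improved.

**THEOREM 3.3** Let $X=Y=\mathbb R$. Suppose that $\beta\le b$ and that (2.1) holds with $\rho>t^*$. Then (1.1) converges to $x^*$.

*Proof.* After a reflection we may assume that $T(0)\ge0$, so that $x^*\in[0,t^*]$. On $[0,t^*]$ we have $|T'|\le1/3$. Hence (2.8) with $y=x^*$ gives

$$|x'-x^*|<|x-x^*|\qquad\text{for } x\in[0,t^*],\ x\ne x^*. \tag{3.3}$$

Next, $x'\le t^*$ for every $x\in[0,t^*]$. Indeed, if $x\ge x^*$ then $x'\le x$. If $x<x^*$, then

$$0<T(x)-x\le\beta+H(x)-x=\int_x^{t^*}(1-A(u))\,du\le(1-T'(x))(t^*-x),$$

so $x'-x\le t^*-x$.

By induction, $|x_n-x^*|\le x^*$ and $x_n\in[0,t^*]$ for all $n$. The map $x\mapsto x'$ is continuous, so (3.3) shows that $x^*$ is the only cluster point of the iterates. □

## 4. Convergence under the radius Lipschitz condition

In this section $L$ is nondecreasing. The functions

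$$P(s)=s\int_0^1(1-\tau)L(\tau s)\,d\tau,\qquad Q(s)=s\int_0^1\tau L(\tau s)\,d\tau$$

are then nondecreasing, with $sP(s)=H(s)$ and $P+Q=A$.

**LEMMA 4.1** Suppose that (2.2) holds, $x\in B(0,\rho)$ and $\|x\|\le s<R$. Then

$$(1-P(s))\|x'\|\le\beta+Q(s)\|x'-x\|.$$

*Proof.* Put $G(\tau)=T(\tau x)+T'(\tau x)(x'-\tau x)$. Then $G(0)=T(0)$ and $G(1)=x'$. For $\tau<\tau'$,

$$G(\tau')-G(\tau)=\bigl(T'(\tau'x)-T'(\tau x)\bigr)(x'-\tau'x)+o(\tau'-\tau),$$

uniformly as $\tau'-\tau\to0$. Summing over fine partitions and using (2.2), we get

$$\|x'-T(0)\|\le\|x\|\int_0^1L(\tau\|x\|)\,\|x'-\tau x\|\,d\tau.$$

It remains to insert $\|x'-\tau x\|\le(1-\tau)\|x'\|+\tau\|x'-x\|$. □

Starting from $c_0=\sigma_0=0$, define

$$c_{n+1}=\frac{(M(t_n,\sigma_n)+A(\sigma_n))c_n+A(\sigma_n)d_n}{1-A(\sigma_n)},\qquad
\sigma_{n+1}=\frac{\beta+Q(\sigma_n)(c_n+d_n+c_{n+1})}{1-P(\sigma_n)}.$$

**THEOREM 4.2** Suppose that $L$ is nondecreasing, $\beta<b$ and (2.2) holds in $B(x_0,s^*)$. If for some $K$

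$$\max_{n\le K}\sigma_n<s^*,\qquad c_K+t^*-t_K<\frac{A(s^*)}{Q(s^*)}\,a^*, \tag{4.1}$$

then (1.1) is well defined and converges to $x^*$.

*Proof.* Lemmas 2.2 and 4.1 give, by induction, $\|x_n-y_n\|\le c_n$ and $\|x_n\|\le\sigma_n$ for $n\le K$. Hence $\|x_K-x^*\|\le e$, where $e=c_K+t^*-t_K$.

By (2.6) and (4.1), we can choose $s\in[\sigma_K,s^*)$ with $\beta+2Q(s)e\le s-H(s)$. By (2.5),

$$q:=\frac{M(t^*,s)+A(s)}{1-A(s)}<1.$$

Suppose that $\|x_n\|\le s$ and $\|x_n-x^*\|\le e$. Lemma 2.2 gives $\|x_{n+1}-x^*\|\le q\|x_n-x^*\|$, so $\|x_{n+1}-x_n\|\le2e$. Lemma 4.1 then gives $\|x_{n+1}\|\le s$. The theorem follows by induction from $n=K$. □

## 5. The optimality of the estimates

All the examples have $x_0=0$ and $f(x)=x-T(x)$, and they satisfy the relevant Lipschitz condition in the whole ball $B(0,R)$. We extend $A$ by $A(t)=0$ for $t<0$ and by $A(t)=A(R)$ for $t>R$, and we extend $H$ accordingly.

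The first lemma shows that the centre condition allows finitely many Newton steps to be prescribed.

**LEMMA 5.1** Let $X$ be a finite-dimensional real normed space, and let $T:X\to X$ be continuously differentiable with $\|T'(x)\|\le\lambda A(\|x\|)$, where $\lambda<1$. Let $z_1,\ldots,z_m$ be distinct nonzero points of $B(0,R)$, and let the points $\hat z_j\ne z_j$ satisfy

$$\|\hat z_j-T(z_j)\|\le\lambda A(\|z_j\|)\,\|\hat z_j-z_j\|. \tag{5.1}$$

Then $T$ can be changed in arbitrarily small neighbourhoods of the $z_j$ so that it remains continuously differentiable, $\|T'(x)\|\le A(\|x\|)$ everywhere, and the Newton successor of $z_j$ is $\hat z_j$.

*Proof.* By the Hahn–Banach theorem there are linear maps $F_j$ with $\|F_j\|\le\lambda A(\|z_j\|)$ and $F_j(\hat z_j-z_j)=\hat z_j-T(z_j)$.

For $\varepsilon>0$, choose a smooth $\chi:X\to[0,1]$ that equals 1 near 0, vanishes for $\|w\|\ge\varepsilon$, and satisfies $\|w\|\,\|\chi'(w)\|\le\varepsilon$. A slowly varying function of the logarithm of a Euclidean norm will do. Put

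$$\widetilde T(x)=T(x)+\sum_j\chi(x-z_j)\,(F_j-T'(z_j))(x-z_j).$$

For small $\varepsilon$ we have $\widetilde T(z_j)=T(z_j)$ and $\widetilde T'(z_j)=F_j$, so (2.3) gives the required successors.

On $B(z_j,\varepsilon)$, the derivative $\widetilde T'(x)$ differs from a convex combination of $F_j$ and $T'(z_j)$ by a term that tends to zero uniformly with $\varepsilon$. Its norm is therefore at most $\lambda A(\|z_j\|)+o(1)$, which is less than $A(\|x\|)$ for small $\varepsilon$. □

**THEOREM 5.2** Let $X=Y=\mathbb R^2$ with the norm $\|(p,q)\|=|p|+|q|$. For every $\beta>\beta^*$ there is an $f$ satisfying (1.2) and (2.1) whose Newton iterates remain in $B(x_0,R)$ and end in a cycle of period two. Thus $\beta^*$ in Theorem 3.1 is the best possible. Furthermore, none of the bounds (3.1) can be decreased, and the radius $a^*$ in Theorem 3.2 cannot be increased.

*Proof.* It suffices to treat $\beta\in(\beta^*,b)$ close to $\beta^*$. At $\beta^*$, Lemma 2.3 gives an index $K_0$ with $s_{K_0}>t^*$ and $s_n<s^*$ for $n\le K_0$. These inequalities persist for our $\beta$.

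Since $\beta$ is not admissible, there is a first index $K+1$ with $s_{K+1}>s^*$, and $K\ge K_0$. Using (2.11), we have

$$s_n<R\quad(n\le K),\qquad t^*<s_K,\qquad t^*<s^*<s_{K+1},\qquad s^*<R. \tag{5.2}$$

These inequalities are strict. They therefore survive when $L$ is replaced by $\lambda L$ in all the definitions, with $\lambda<1$ close to 1 and $R$ unchanged. In the rest of the proof, $A$, $H$ and all the derived numbers refer to $\lambda L$.

Define

$$T(p,q)=\Bigl(\beta+H(p),\ -\operatorname{sgn}(q)\,[H(p+|q|)-H(p)]\Bigr).$$

Its partial derivatives

$$\partial_pT=\bigl(A(p),\,-\operatorname{sgn}(q)[A(p+|q|)-A(p)]\bigr),\qquad \partial_qT=\bigl(0,\,-A(p+|q|)\bigr)$$

are continuous, and both have norm $A(p+|q|)$. Hence $\|T'(x)\|\le A(\|x\|)$. Put

$$z_n=(t_n,(-1)^na_n)\quad(n\le K),\qquad z_n=(t^*,(-1)^na^*)\quad(n>K).$$

The Newton successor of $z_0=0$ is $z_1=(\beta,0)$. The points $z_1,\ldots,z_{K+2}$ are distinct and nonzero, they lie in $B(0,R)$, and $z_{K+3}=z_{K+1}$. By Lemma 5.1, it is enough to check that

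$$\|z_{n+1}-T(z_n)\|\le A(\|z_n\|)\,\|z_{n+1}-z_n\|,\qquad 1\le n\le K+2. \tag{5.3}$$

For $n\le K$ we have $\|z_n\|=s_n$ and $T(z_n)=(t_{n+1},(-1)^{n+1}D_n)$, where $D_n=H(s_n)-H(t_n)$. If $n<K$, then $\|z_{n+1}-z_n\|=a_n+d_n+a_{n+1}$, and (5.3) holds with equality by (2.10). If $n>K$, it holds with equality by (2.6).

It remains to treat $n=K$. Here

$$\|z_{K+1}-z_K\|=t^*-t_K+a^*+a_K=s^*+s_K-2t_K.$$

If $a^*\ge D_K$, the left-hand side of (5.3) equals $s^*-\beta-H(s_K)$. By (2.9), inequality (5.3) is then equivalent to $s^*\le s_{K+1}$, which holds by (5.2). If $a^*<D_K$, the left-hand side is at most

$$H(t^*)-H(t_K)+D_K\le A(s_K)(t^*-t_K+a_K),$$

because $t^*<s_K$. Thus (5.3) holds in both cases, and the first assertion is proved.

For $\beta\le\beta^*$, use the same $T$ and prescribe only finitely many steps through the points $(t_n,(-1)^na_n)$. The zero is $x^*=(t^*,0)$, and these points have norm $s_n$ and distance $e_n$ from it. For $\beta<b$, prescribe only the cycle $(t^*,\pm a^*)$, which lies at distance $a^*$ from $x^*$. Letting $\lambda\to1$ proves the remaining assertions. □

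The plane just used is isometric to $\ell_\infty^2$. By the Hahn–Banach theorem, any isometric copy of it in a real Banach space is the range of a projection of norm one. Composing $T$ with this projection shows that $\beta^*$ is also exact in the real spaces $\ell_1$, $\ell_\infty$, $L^1[0,1]$ and $C[0,1]$.

**THEOREM 5.3** Let $\beta>b$.

(i) On the real line there is an $f$ satisfying (1.2) and (2.1) whose Newton iterates remain in $B(x_0,R)$ and end in a cycle of period two.

(ii) If $L$ is nondecreasing, there is such an $f$ on the Euclidean plane that satisfies the radius condition (2.2).

In both cases the cycle can be placed arbitrarily close to the zero of $f$.

*Proof.* We may decrease $\beta$ so that $r+\frac32(\beta-b)<R$. Choose $r''>r$ close to $r$. Then choose a function $\ell$ supported in $[0,r'']$ and close to $L$ in $L^1[0,r'']$, such that

$$0\le\ell\le\lambda L\ \text{ for some }\lambda<1,\qquad \kappa:=\int_0^R\ell(u)\,du\in(\tfrac13,1).$$

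In case (ii) the monotonicity of $L$ allows us to take $\ell$ smooth and zero near 0.

Let $A_\ell$ and $H_\ell$ be the successive primitives of $\ell$ that vanish on $(-\infty,0]$. Let $r'$ be the largest point of the support of $\ell$. The function

$$g(p)=p-\beta-H_\ell(p)$$

is increasing and concave, and it is affine with slope $1-\kappa$ on $[r',\infty)$. Its zero $t$ is close to $r+\frac32(\beta-b)$, so we may assume that $r'<t<R$.

The Newton iterates $p_n$ of $g$, starting at 0, increase to $t$. If $p_n<r'$, then $p_{n+1}<t$, since $g$ is not affine on $[p_n,t]$. Hence there is an $N\ge1$ with

$$p_0<\cdots<p_{N-1}<r'\le p_N<p_{N+1}=t.$$

(i) Since $1-\kappa<2\kappa$, there is a smooth function $\omega$ with $0\le\omega'\le2\kappa$ that equals 0 on $(-\infty,-1]$ and $1-\kappa$ on $[0,\infty)$. For $0<\varepsilon<t-p_N$, put

$$f(p)=g(p)+\varepsilon\,\omega\bigl((p-t)/\varepsilon\bigr).$$

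On $[t-\varepsilon,t]$ we have $|f'-1|\le\kappa=A_\ell(p)\le A(p)$, and elsewhere $f'=g'$. Thus (2.1) holds. The Newton iterates are

$$p_0,\ \ldots,\ p_N,\ t,\ t-\varepsilon,\ t,\ t-\varepsilon,\ \ldots,$$

and the zero of $f$ lies between $t-\varepsilon$ and $t$.

(ii) Since $|2-1/\kappa|<1$, there is an odd smooth function $\eta$ with compact support such that

$$|\eta'|\le1,\qquad \eta(1)=2-1/\kappa,\qquad \eta'(1)=1.$$

Let $S$ be a smooth function with compact support in $(p_{N-1},t)$ that equals the constant $t(1-\kappa\eta'(0))$ near $p_N$. For small $\varepsilon>0$, define

$$T(p,q)=\Bigl(\beta+H_\ell(p),\ \varepsilon S(p)+\varepsilon pA_\ell(p)\,\eta\Bigl(\frac q{\varepsilon p}\Bigr)\Bigr).$$

The last term is taken to be zero for $p\le0$. The map is smooth, since $A_\ell$ vanishes near 0.

We first check (2.2). Consider a ray $(p,q)=u\xi$, where $\|\xi\|=1$ and $0<u<R$. If $\xi_1\le0$, then $T'=0$ on the ray. If $\xi_1>0$, then $z=q/(\varepsilon p)$ is constant on it, and

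$$\frac{d}{du}T'(u\xi)=\xi_1\begin{pmatrix}\ell(p)&0\\ \varepsilon E&\ell(p)\eta'(z)\end{pmatrix},$$

where

$$E=S''(p)+(2\ell(p)+p\ell'(p))\eta(z)-\ell(p)z\eta'(z).$$

The quantity $E$ is bounded independently of $\varepsilon$ and $\xi$. It vanishes unless $p$ lies in a fixed compact subset of $(0,R)$, on which $L$ has a positive lower bound. For small $\varepsilon$, the norm of the above derivative is therefore at most $L(p)\le L(u)$. Integration along the ray gives (2.2).

The first coordinates of the Newton iterates are the $p_n$. Since $\eta(0)=0$, equation (2.3) gives $x_n=(p_n,0)$ for $n\le N$, and then $x_{N+1}=(t,\varepsilon t)$. The successor of a point $(t,\varepsilon tz)$ is $(t,\varepsilon t\hat z)$, where

$$\hat z=\frac{\kappa(\eta(z)-z\eta'(z))}{1-\kappa\eta'(z)}.$$

For $z=\pm1$ this equals $\mp1$. Thus the iterates end in the cycle $(t,\pm\varepsilon t)$, while the zero of $f$ is $(t,0)$. □

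Composition with an orthogonal projection carries (ii) to every real Hilbert space of dimension at least two.

Theorems 3.2 and 5.3 also identify a threshold common to both conditions, when $L$ is nondecreasing. A convergence ball around $x^*$ with radius independent of $f$ exists for $\beta<b$ and does not exist for $\beta>b$.

## 6. Corollaries of the main results

For a constant $L$, rescaled to 1, we have

$$b=\frac5{18},\qquad t^*=1-\sqrt{1-2\beta},\qquad s^*=\frac{2-t^*}5,$$

$$t_{n+1}=\beta+\frac{t_n^2}2,\qquad s_{n+1}=\frac{\beta+\frac32s_n^2-2s_nt_n}{1-s_n}.$$

**COROLLARY 6.1** Let $L$ be a positive constant and $\rho=2/(5L)$.

(i) Under the centre condition (2.1), Newton's method converges if $L\beta\le h^*$, where $0.2674<h^*<0.2675$. The constant $h^*$ is the best possible over all Banach spaces. On the real line the best possible constant is $5/18$.

(ii) Under the radius condition (2.2), Newton's method converges if $L\beta\le0.272$. For any $L\beta>5/18$ it can fail, in every real Hilbert space of dimension at least two.

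Next take $L(u)=2\gamma(1-\gamma u)^{-3}$, the function that Wang (2000) associates with the hypothesis of Smale (1986). For $\gamma=1$,

$$A(t)=\frac1{(1-t)^2}-1,\qquad H(t)=\frac{t^2}{1-t},\qquad b=3-\frac5{\sqrt3}=0.1132\ldots,$$

and (2.5) becomes

$$t^*=\frac{1+\beta-\sqrt{(1+\beta)^2-8\beta}}4,\qquad \frac1{(1-t^*)(1-s^*)}+\frac2{(1-s^*)^2}=4.$$

In particular $s^*<1/6$.

**COROLLARY 6.2** Let $L(u)=2\gamma(1-\gamma u)^{-3}$ and $\rho=1/(6\gamma)$.

(i) Under (2.1), Newton's method converges if $\gamma\beta\le\alpha^*$, where $0.1095<\alpha^*<0.1096$. The constant $\alpha^*$ is the best possible over all Banach spaces. On the real line the best possible constant is $3-5/\sqrt3$.

(ii) Under (2.2), Newton's method converges if $\gamma\beta\le0.111$. For any $\gamma\beta>3-5/\sqrt3$ it can fail, in every real Hilbert space of dimension at least two.

For comparison, the two-point condition of Wang (1999) with this $L$ gives the constant $3-2\sqrt2=0.1715\ldots$.

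*Proof of Corollaries 6.1 and 6.2.* Apply Theorems 3.1, 3.3, 4.2, 5.2 and 5.3. Only the numerical bounds remain to be checked. They follow from Lemma 2.3(i), (ii) and condition (4.1), using the values below, rounded to six decimals.

| $L(u)$ | $\beta$ | Computed inequality | Conclusion |
|---|---|---|---|
| $1$ | $0.2674$ | $e_6=0.018328<a^*=0.018467$ | $\beta<\beta^*$ |
| $1$ | $0.2675$ | $s_9=0.336401>s^*=0.336382$ | $\beta>\beta^*$ |
| $2(1-u)^{-3}$ | $0.1095$ | $e_6=0.006631<a^*=0.006655$ | $\beta<\beta^*$ |
| $2(1-u)^{-3}$ | $0.1096$ | $s_6=0.135179>s^*=0.135049$ | $\beta>\beta^*$ |

The inequalities in the first and third rows persist for slightly larger $\beta$, which makes those conclusions strict. For (4.1) take $K=5$.

| $L(u)$ | $\beta$ | $\max_{n\le5}\sigma_n$ | $s^*$ | $c_5+t^*-t_5$ | $a^*A(s^*)/Q(s^*)$ |
|---|---|---|---|---|---|
| $1$ | $0.272$ | $0.334808$ | $0.335056$ | $0.020604$ | $0.020667$ |
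| $2(1-u)^{-3}$ | $0.111$ | $0.134503$ | $0.134641$ | $0.007398$ | $0.007487$ |

In both rows (4.1) holds. □

**REMARK** In both corollaries the radius condition admits a strictly larger constant than the centre condition. We have not determined its exact value, nor the exact constant for the centre condition in Hilbert spaces of dimension at least two. For constant $L$, the latter lies between $h^*$ and $5/18$, by Theorem 3.1 and by Theorem 5.3(ii).
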